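\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\allowdisplaybreaks

\title{\bf Critical Sampling Ratios for Nonlinear Control with\\ Approximate Predictors under Delayed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact predictor compensates an input delay under any sampling schedule. For approximate predictors, such as neural operators, existing guarantees require bounded gaps between measurements. We determine how fast the gaps may grow. Consider a forward complete, stabilizable $C^2$ model with $n$ states and a controllable linearization. The true plant differs from it by a small relative error, with a quadratically bounded remainder at the equilibrium. Noise-free measurements arrive at arbitrary times satisfying $T_{i+1}\le qT_i+h$. If $q^{n+1}<q^n+1$, one evaluation of a sufficiently accurate neural operator, followed by replays of past inputs, gives semi-global exponential stability with no residual, for any known constant delay. The condition is sharp in every dimension: when it fails, there are single-input models for which every controller lets some plant diverge, however small the error. The threshold is the golden ratio for every scalar model with an unstable eigenvalue. If the linearization is known exactly, it is $2$ for every model with an unstable eigenvalue. Thus a number of measurements logarithmic in time is both necessary and sufficient for such unstable models.
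\end{abstract}

\section{Introduction}
A controller with a delayed input and an intermittent sensor runs on its own predictions between measurements. If the plant is unstable, any error in those predictions grows exponentially until the next measurement arrives. Bhan, Quawas, Krstic and Shi \cite{source} study this situation for neural operator predictors. They prove semi-global practical stability for gaps of length at most $h$, and describe a tradeoff between the freedom in the sampling schedule and the accuracy demanded of the network. This raises a question that does not depend on a particular design: which schedules can be handled with a predictor of fixed, finite accuracy?

We answer it for schedules satisfying $T_{i+1}\le qT_i+h$, where $q=1$ is the bounded case. Let $\rho_d>1$ be the root of
\begin{equation}\label{eq:rho}
\rho^{d+1}=\rho^d+1,\qquad\text{so that}\quad \rho_0=2,\quad \rho_1=1.618\ldots,\quad \rho_2=1.465\ldots
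\end{equation}
For the $n$-dimensional models and model errors of Section~\ref{sec:problem}, and noise-free measurements, every $q<\rho_n$ permits exponential stabilization. The measurements may therefore become exponentially rare while the trained network stays fixed. At $q=\rho_n$ there are models for which no accuracy suffices, whatever the controller. With noisy measurements and bounded gaps, we show that the required network accuracy is set by $h$, while the longest gap is limited only by the noise.

\paragraph{Predictor feedback under sampling}
Nonlinear predictor feedback is developed in \cite{krstic}. Karafyllis and Krstic \cite[Theorem 1.1]{kk} obtain global asymptotic stability from sampled measurements with an Euler predictor. They use the exact vector field and assume bounded gaps. The neural operator designs \cite{bhan,source} give practical stability, with continuous measurements or bounded gaps. Model-based networked control \cite{ma} relates model error to an admissible update period, and online learning can lengthen that period \cite{baumann}. Xue and Guo proved that sampled-data feedback fails when the product of the sampling period and the size of the uncertainty is large; see \cite[Theorem 5.1]{guo}. Data-rate theorems \cite{nair} count bits, whereas we count measurement times. We know of no earlier result on the critical growth rate of the gaps.

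\paragraph{Ideas used from other work}
The number $\rho_n$ is the classical order of the secant method in $\R^n$ \cite{or}. Our lower bounds follow the idea of Brent, Winograd and Wolfe \cite{bww} of altering a problem without altering the data already seen. The secant method itself does not apply here: the map from the input to the next measurement changes with every gap, and part of the input is committed before a measurement arrives. We overcome these two obstacles by combining recorded trajectories, in the spirit of \cite{willems}, and by using repeated zeros, as in input shaping \cite{singer}.

\paragraph{Notation}
The Euclidean norm is $|x|$, and $|z|=|x|+|u|$ for $z=(x,u)$. Derivatives are denoted by $\partial$. A \emph{signal} is a bounded measurable function $v:[0,\infty)\to\R^m$ with bounded support, extended by zero to negative times. Its supremum norm is $\|v\|$, and $(S_dv)(t)=v(t-d)$. The letters $C,c$ denote positive constants that may change between occurrences.

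\section{Problem Formulation and Control Design}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
\dot X(t)=f(X(t),U(t-D)),\qquad X(t)\in\R^n,\quad U(t)\in\R^m,
\end{equation}
with a known delay $D>0$ and a known continuous initial input history $U_0$. We write
\[
u(t)=U(t-D),\qquad z(t)=(X(t),u(t)),\qquad N=|X(0)|+\|U_0\|.
\]
The predictor is trained on a model $f_0$ that satisfies the following.

\begin{assumption}\label{as:1}
$f_0\in C^2$, $f_0(0,0)=0$, and $\dot x=f_0(x,u)$ is forward complete.
\end{assumption}
\begin{assumption}\label{as:2}
For some $\kappa\in C^1$ with $\kappa(0)=0$, the origin of $\dot x=f_0(x,\kappa(x))$ is globally asymptotically stable.
\end{assumption}
\begin{assumption}\label{as:3}
The linearization $(A_0,B_0)$ of $f_0$ at the origin is controllable.
\end{assumption}

Compared with \cite{source}, we add smoothness and controllability, and we drop input-to-state stability.

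\begin{definition}[Plants compatible with the model]
Given $\bar R\ge1$ and $\epsilon\in(0,1]$, let $\F_\epsilon$ be the set of $f\in C^1$ such that $\tilde f=f-f_0$ satisfies
\begin{equation}\label{eq:class}
|\tilde f(z)|\le\epsilon|z|,\qquad |\tilde f(z)-\partial\tilde f(0)z|\le|z|^2\qquad\text{for }|z|\le\bar R.
\end{equation}
Let $\F^0_\epsilon$ be the subset on which $\partial\tilde f(0)=0$.
\end{definition}

By Gronwall's inequality, the predictors of all these plants agree up to $O(\epsilon)$ on a fixed horizon, as long as $|z|\le\bar R$. A predictor known only to that accuracy cannot tell them apart, so a design based on it has to work for all of them.

\begin{definition}[Schedules and controllers]
For $q\ge1$ and $h>0$, let $\mathcal S(q,h)$ be the set of sequences $0=T_0<T_1<\cdots\to\infty$ with
\[
T_{i+1}\le qT_i+h .
\]
A \emph{controller} is any deterministic rule producing a locally bounded measurable input, in which $U(t)$ depends only on $t$, $U_0$ and the pairs $(T_i,X(T_i))$ with $T_i\le t$.
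\end{definition}

Thus a sensor outage that starts at time $t$ may last $h+(q-1)t$. Our objective is the estimate
\begin{equation}\label{eq:goal}
|X(t)|+\sup_{t-D\le\theta\le t}|U(\theta)|\le Ce^{-\omega t}N,\qquad t\ge0 .
\end{equation}

The design first uses a neural operator to bring the state near the origin. It then retains a subsequence $t_0<t_1<\cdots$ of the sampling times and applies
\begin{equation}\label{eq:law}
U(t)=p_k(t-t_k+D)+\pi_{k+1}e^{\mu_{k+1}(t-t_k)}w_{k+1},\qquad t\in[t_k,t_{k+1}).
\end{equation}
The \emph{pulse} $p_k$ cancels the measured state $x_k=X(t_k)$, with a relative accuracy that improves with $k$. The second term is a small \emph{probe}. It makes the next measurement point in a prescribed direction, whenever that measurement arrives.

\section{Steering, Replay and Compression Operators}
The first operator is the sampling-horizon construction of \cite{source}, with a final segment that ends at the origin.

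\begin{lemma}[Steering operator]\label{lem:steer}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $R>0$. There are $H\ge1$, $C_0>0$ and a continuous operator $\mathcal M$, from initial data with $N\le R$ to $C([0,H];\R^m)$, with the following property. Under $U=\mathcal M(X(0),U_0)$, the model $f_0$ satisfies $X(H+D)=0$ and $|z|\le C_0N$ on $[0,H+D]$.
\end{lemma}
The proof is in Appendix~\ref{app:ops}. Fix a compact set $\mathcal K\subset\R^n\times C([-D,0];\R^m)$ of initial data with $N\le R$. Neural operators approximate continuous operators between spaces of continuous functions uniformly on compact sets \cite[Theorem 2.1]{lls}. So for each $\epsilon>0$ there is a neural operator $\hat{\mathcal M}$ with
\begin{equation}\label{eq:no}
\sup_{\mathcal K}\|\hat{\mathcal M}-\mathcal M\|\le\epsilon .
\end{equation}

For $f\in\F_\epsilon$, write $f(z)=Ax+Bu+\varrho(z)$, where $(A,B)$ is the unknown linearization. With $L=1+\|A_0\|+\|B_0\|$,
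\[
\|A-A_0\|,\ \|B-B_0\|\le\epsilon,\qquad \|A\|,\ \|B\|\le L,\qquad |\varrho(z)|\le C|z|^2\quad\text{for }|z|\le1 .
\]
For a signal $v$, put
\[
\Gamma v=\int_0^\infty e^{-At}Bv(t)\,dt,\qquad\text{so that}\quad \Gamma S_dv=e^{-Ad}\,\Gamma v .
\]
The signal $v$ steers the linearized plant from $x$ to $0$ exactly when $x+\Gamma v=0$. Define $\Gamma_0$ in the same way from $(A_0,B_0)$. If an input $o$ on $[0,D)$ is already committed, the \emph{nominal pulse} is
\[
\Pi(x,o)(t)=-B_0^\top e^{-A_0^\top t}\Sigma^{-1}(x+\Gamma_0o)\,\mathbf 1_{[D,D+1)}(t),\qquad
\Sigma=\int_D^{D+1}e^{-A_0t}B_0B_0^\top e^{-A_0^\top t}dt .
\]
It satisfies $x+\Gamma_0(o+\Pi(x,o))=0$, and hence
\begin{equation}\label{eq:nominal}
\|\Pi(x,o)\|\le C(|x|+\|o\|),\qquad |x+\Gamma(o+\Pi(x,o))|\le C\epsilon(|x|+\|o\|).
\end{equation}
A fixed relative error $\epsilon$ is too large for unbounded gaps. The next operator does better, and it uses no model.

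\begin{definition}[Replay operator]
Suppose $x_k=\sum_{j=k-n}^{k-1}c_jx_j$. Let $d_j=t_k-t_j$, and let $v_j=u(t_j+\cdot)\mathbf 1_{[0,d_j)}$ be the input that led from $x_j$ to $x_k$. For an integer $J\ge1$, set
\[
W=\sum_jc_jS_{d_j},\qquad v^*_k=\sum_{l=0}^{J-1}W^l\sum_jc_jv_j .
\]
\end{definition}

\begin{lemma}[Replay identity]\label{lem:replay}
With $\bar W=\sum_jc_je^{-Ad_j}$ and $\Delta_j=\int_0^{d_j}e^{-At}\varrho(z(t_j+t))\,dt$,
\[
x_k+\Gamma v_k^*=\bar W^Jx_k-\sum_{l=0}^{J-1}\bar W^l\sum_jc_j\Delta_j .
\]
\end{lemma}
\begin{proof}
Variation of constants gives
\begin{equation}\label{eq:voc}
e^{-Ad_j}x_k=x_j+\Gamma v_j+\Delta_j .
\end{equation}
Hence $\Gamma\sum_jc_jv_j=-(I-\bar W)x_k-\sum_jc_j\Delta_j$. Use $\Gamma W=\bar W\Gamma$ and sum over $l$.
\end{proof}

The signal $v_k^*$ cannot be applied as it stands. It starts before the delay has elapsed, and it may run past the next measurement. The third operator moves it into an admissible window.

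\begin{lemma}[Compression operator]\label{lem:compress}
For each integer $a\ge1$ there is a linear operator $\mathcal C_a$ on signals, determined by $A_0$ and $D$, with the following property. If $v$ is supported in $[0,lD)$ for an integer $l\ge1$, then $\mathcal C_av$ is supported in $[D,(na+1)D)$ and
\[
\|\mathcal C_av\|\le C^{a+l}\|v\|,\qquad |\Gamma v-\Gamma\mathcal C_av|\le C^{a+l}\epsilon^a\|v\|
\]
for all $f\in\F_\epsilon$. Here $C$ depends only on $A_0$, $B_0$ and $D$.
\end{lemma}
The proof is in Appendix~\ref{app:ops}.

\section{Stability Analysis}
We first complete the definition of \eqref{eq:law}. By controllability, the vectors $(\mu I-A_0)^{-1}B_0w$ with $\mu\in[L+1,L+2]$ span $\R^n$. Choose $\mu_j$ in that interval and unit vectors $w_j$ so that
\[
b_j=(\mu_jI-A_0)^{-1}B_0w_j,\qquad j=1,\dots,n,
\]
form a basis. Extend $\mu_j,w_j,b_j$ with period $n$. Let $\delta\in(0,1)$, $Q=q(1+2\delta)$ and $s_*=C_*(1+h)$. The constant $C_*$ and a rate $E$ are fixed in the proof.

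On $[0,H)$, apply $U=\hat{\mathcal M}(X(0),U_0)$ if $N>\sqrt\epsilon$. If $N\le\sqrt\epsilon$, apply $U(t)=\Pi(X(0),u\mathbf 1_{[0,D)})(t+D)$ instead. Then apply $U=0$ until the first sampling time $t_0\ge H+D$. From there on, use \eqref{eq:law} with
\[
s_k=t_k+s_*,\qquad t_{k+1}=\min\{T_i:\ T_i\ge t_k+\delta s_k\},\qquad \pi_k=Ne^{-Es_{k-1}},
\]
where $s_k=Q^ks_0$ for $k<0$. Let $o_k=u(t_k+\cdot)\mathbf 1_{[0,D)}$ be the input already committed at time $t_k$.

\medskip\noindent\textbf{Case 1 (Approximate linearization: $f\in\F_\epsilon$ and $q<\rho_n$).}
Choose $\delta$ so that $Q<\rho_n$. Put $J=\lceil8/\delta\rceil$ and $a_k=\lfloor\delta s_k/((n+1)D)\rfloor$, and use
\[
p_k=\Pi(x_k,o_k)\quad\text{for }k\le n,\qquad p_k=\mathcal C_{a_k}(v_k^*-o_k)\quad\text{for }k>n .
\]

\noindent\textbf{Case 2 (Exact linearization: $f\in\F^0_\epsilon$ and $q<2$).}
Choose $\delta$ so that $Q<2$, and use $p_k=\Pi(x_k,o_k)$ for all $k$.

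\begin{theorem}[Stabilization]\label{thm:up}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $R,\omega>0$, and let $q\ge1$ be as in Case 1 or Case 2. There are constants $\bar R,C_*,E,C$ such that the following holds for every $h>0$ and
\[
0<\epsilon\le e^{-C(1+h)} .
\]
If $\hat{\mathcal M}$ satisfies \eqref{eq:no}, then the controller is well defined and achieves \eqref{eq:goal} for every plant of the respective class, every schedule in $\mathcal S(q,h)$ and all initial data in $\mathcal K$.
\end{theorem}

The proof is in Appendix~\ref{app:up}. Its mechanism is that the replay error is of order $|x_k|\,|x_{k-n}|$, with no term proportional to $\epsilon$. This product decays fast enough to keep up with the schedule when $q^{-1}+q^{-n-1}>1$.

Theorem~\ref{thm:up} uses noise-free measurements. With noise, one can stop the replay once it is accurate enough for the longest gap.

\begin{corollary}[Noisy measurements]\label{cor:noise}
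In Case 1 of Theorem~\ref{thm:up}, $C$ can be chosen so that the following also holds. Suppose all gaps are at most a known $\bar h\ge h$, every measurement has error at most $\nu\le e^{-C(1+\bar h)}$, and the measured initial data lie in $\mathcal K$. Then, with the same bound $\epsilon\le e^{-C(1+h)}$, a modified controller achieves
\[
\sup_{t\ge0}|z(t)|\le C,\qquad \limsup_{t\to\infty}|z(t)|\le e^{C(1+\bar h)}\nu .
\]
\end{corollary}
The proof is in Appendix~\ref{app:noise}. The residual does not involve $\epsilon$, and the required $\epsilon$ does not involve $\bar h$.

The next two theorems are converses. They hold for every $\epsilon$, $\bar R$ and $D$, even if the controller knows the schedule in advance. The plants that defeat the controller are copies of $f_0$ in slightly different state coordinates, so each would be stabilizable if it were known.

\begin{theorem}[Sharpness of $\rho_n$]\label{thm:low}
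Let $f_0(x,u)=A_0x+B_0u$, where $e^{A_0\tau}=e^{\lambda\tau}I$ for some $\lambda,\tau>0$. Fix initial data with $X(0)\ne0$ and a schedule consisting of multiples of $\tau$. For every controller there is $f\in\F_\epsilon$ such that
\[
|X(T_1)|\ge c\,\epsilon\,e^{\lambda T_1},\qquad |X(T_k)|\ge\exp(\lambda T_k-C\rho_n^k)\quad\text{for }k\ge1 .
\]
Here $c$ and $C$ do not depend on the controller or the schedule, and $c$ does not depend on $\epsilon$. If $T_{k+1}\ge\rho_nT_k$ for all $k$, then $|X(T_k)|\ge\exp(\lambda T_k-O(k^2))$.
\end{theorem}

At the critical ratio, the state therefore diverges at the open-loop rate. More generally, bounded trajectories require $T_k=O(\rho_n^k)$, which means at least $\log_{\rho_n}t-O(1)$ measurements in $[0,t]$. By Theorem~\ref{thm:up}, for a controllable model $\log_qt+O(1)$ measurements suffice for each $q\in(1,\rho_n)$. The bound on $X(T_1)$ shows that $\epsilon$ must be exponentially small in $h$ if the overshoot is to be independent of $h$, even under uniform sampling.

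\begin{theorem}[Every unstable model]\label{thm:all}
Let Assumption~\ref{as:1} hold, and let $A_0$ have an eigenvalue with positive real part. There is $r_*>0$, depending only on $f_0$, with the following property. Fix any controller, any initial data with $X(0)\neq0$, and any schedule with $T_{k+1}\ge qT_k$ for all $k$. Then $\sup_t|z(t)|>r_*$ for some plant
\begin{enumerate}
\item[(a)] in $\F_\epsilon$, if $q\ge\rho_1$;
\item[(b)] in $\F^0_\epsilon$, if $q\ge2$;
\item[(c)] in $\F_\epsilon$ that is obtained from $f_0$ by a change of coordinates $x+\phi(x)$, with $\phi$ entire and $|\phi|\le\epsilon$ on the complex strip $|\operatorname{Im}x|\le1$, if $q>2$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:low}. Since $X(0)$ may be arbitrarily small, Theorem~\ref{thm:all} also excludes practical stability with a residual below $r_*$. Part (c) shows that analyticity does not remove the geometric limit.

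Call $q\ge1$ \emph{admissible} if, for all $h$ and $\mathcal K$, there are $\epsilon,\bar R,C,\omega>0$ and a controller achieving \eqref{eq:goal} on $\mathcal K$ for all plants in the class and all schedules in $\mathcal S(q,h)$.

\begin{corollary}[Critical ratios]\label{cor:main}
Consider models satisfying Assumptions \ref{as:1}--\ref{as:3}.
\begin{enumerate}
\item[(i)] For $\F_\epsilon$, the ratio $q$ is admissible for all models with $n$ states if and only if $q<\rho_n$. The same holds among single-input models.
\item[(ii)] For $\F_\epsilon$ and any scalar model with $A_0>0$, it is admissible if and only if $q<(1+\sqrt5)/2$.
\item[(iii)] For $\F^0_\epsilon$ and any model with an eigenvalue of positive real part, it is admissible if and only if $q<2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:up}. For necessity in (ii) and (iii), apply Theorem~\ref{thm:all} with $T_{k+1}=qT_k+h$ and small initial data. For (i), take $A_0=I+\Omega$, where $\Omega$ is real and skew-symmetric with distinct eigenvalues in $2\pi i\mathbb Z$. Then $e^{A_0}=eI$, and some column $B_0$ makes the pair controllable. Apply Theorem~\ref{thm:low} with $T_{k+1}=\lfloor qT_k\rfloor+1$, which lies in $\mathcal S(q,1)$.
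\end{proof}

\section{Examples}
For the model $\dot X=X+U(t-D)$, outages of $h$ plus $61\%$ of the elapsed time are admissible, and outages of $h$ plus $62\%$ are not. This model also shows that uniform sampling does not prevent error amplification in the first design of \cite{source}. Take $\kappa(x)=-2x$, zero initial data, and a predicted trajectory with constant error $\epsilon$. Then $|X(h+D)|=2\epsilon(e^h-1)$, so the gain in that design's estimate must grow with $h$.

For set-point regulation of a fully actuated six-link arm with known holding torque, $n=12$ and $\rho_{12}=1.163\ldots$ Outages of $h$ plus $16\%$ of the elapsed time are therefore admissible for every delay. These values follow from the theorems; we report no simulations.

\section{Conclusion}
Under Assumptions \ref{as:1}--\ref{as:3} and with noise-free measurements, a predictor of fixed accuracy supports exponential stabilization from geometrically sparse samples. The critical ratio over all $n$-state models is $\rho_n$, whatever the delay.

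The exact constants belong to the error class \eqref{eq:class}. Smoother errors may allow a larger ratio, subject to Theorem~\ref{thm:all}(c). For an individual unstable model with $n\ge2$ that is not covered by Theorem~\ref{thm:low}, we locate the threshold for $\F_\epsilon$ only within $[\rho_n,\rho_1]$. The constants $C$ are not optimized, and the input history that the controller stores grows with the gaps.

\appendix
\section{Appendix}
\subsection{Proofs of Lemmas \ref{lem:steer} and \ref{lem:compress}}\label{app:ops}
\begin{proof}[Proof of Lemma~\ref{lem:steer}]
A forward complete system has bounded reachable sets for bounded initial states, inputs and times \cite[Proposition 5.1]{lsw}. So the model trajectories on $[0,D]$ with $N\le R$ stay in a fixed compact set. Let $Z$ solve $\dot Z=f_0(Z,\kappa(Z))$, with $Z(0)$ equal to the model state at time $D$. Asymptotic stability is uniform on compact sets, so $y=Z(H-1)$ is uniformly as small as we wish for large $H$. Let $\mathcal M$ equal $\kappa(Z(t))$ on $[0,H-1]$, and
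\[
(1-s)\kappa(y)+s(1-s)B_0^\top e^{-A_0^\top s}p\qquad\text{at }t=H-1+s,\quad s\in[0,1].
\]
The final state is a $C^1$ function of $(y,p)$ that vanishes at $(0,0)$. Its derivative in $p$ there is
\[
e^{A_0}\int_0^1s(1-s)e^{-A_0s}B_0B_0^\top e^{-A_0^\top s}ds,
\]
which is invertible by Assumption~\ref{as:3}. The implicit function theorem gives a $C^1$ function $p(y)$, with $p(0)=0$, that makes the final state zero. All trajectories lie in a fixed compact set. Gronwall's inequality then gives the continuity of $\mathcal M$ and the bound $C_0N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $\chi(\zeta)$ be the monic characteristic polynomial of $e^{-A_0D}$, and note that $\chi(0)\ne0$. Put $F=e^{-AD}$. By the Cayley--Hamilton theorem, $\|\chi(F)\|\le C\epsilon$.

Let $\mathsf q_0=\chi(0)^{-a}$. For $1\le i<l$, let $\mathsf q_i$ be $\zeta$ times the polynomial quotient of $\zeta^{i-1}$ by $\chi^a$. Each polynomial $\mathsf r_i=\zeta^i-\chi^a\mathsf q_i$ then contains only the monomials $\zeta,\dots,\zeta^{na}$.

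The coefficients of the quotient are Laurent coefficients of $\zeta^{i-1}/\chi^a$ at infinity. Apply Cauchy's estimate on a fixed large circle that encloses the roots of $\chi$ and on which $|\chi|\ge1$. It follows that the absolute values of the coefficients of all the $\mathsf q_i$ and $\mathsf r_i$ sum to at most $C^{a+l}$.

Write $v=\sum_{i<l}S_D^iv^{(i)}$ with each $v^{(i)}$ supported in $[0,D)$, and define $\mathcal C_av=\sum_i\mathsf r_i(S_D)v^{(i)}$. The support and norm bounds follow. The error bound follows from
\[
\Gamma v-\Gamma\mathcal C_av=\chi(F)^a\sum_i\mathsf q_i(F)\,\Gamma v^{(i)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}
\begin{proof}
If $N=0$, set $U\equiv0$. Assume $N>0$. Parts (a)--(d) treat Case 1, and part (e) concludes both cases.

\medskip\noindent\underline{\textbf{(a) Constants and induction hypothesis}}
Set $\bar R=C_0R+1$. Choose $c_0\in(0,1]$ so that any vectors $b'_1,\dots,b'_n$ with $|b_j'-b_j|\le c_0$ form a basis in which the coordinates of every $x$ have modulus at most $|x|/c_0$. Choose $C_*$ so that, for all $h>0$,
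\begin{equation}\label{eq:sstar}
\delta s_*\ge\max\{h,\ (n+1)D,\ D+1\},\qquad Le^{-(\delta s_*-D)}\le c_0/3 .
\end{equation}
The first sampling time at or after any $t>0$ is at most $qt+h$. Hence
\begin{equation}\label{eq:clock}
(1+\delta)s_k\le s_{k+1}\le Qs_k<2s_k\quad\text{for all }k\in\mathbb Z,\qquad 1\le s_0\le C(1+h).
\end{equation}
Every pulse $p_k$ is supported in $[D,\delta s_k)$, so it has finished acting on the plant by time $t_{k+1}$.

Put $\eta_k=e^{-Es_{k-n-1}}$ and $\gamma=Q^{-1}+Q^{-n-1}-1$. Since $Q<\rho_n$, we have $\gamma>0$. By \eqref{eq:clock}, $s_{k-1}+s_{k-n-1}\ge(1+\gamma)s_k$, that is,
\begin{equation}\label{eq:key}
\eta_k\pi_k\le e^{-\gamma Es_k}\pi_{k+1}.
\end{equation}

Fix $C_1=L+2+\ln(2+\max_j|b_j|)$. We will choose a constant $C_2$, then $E$, then $\epsilon$. Below, $C$ is independent of $C_2,E,\epsilon,h,k$, the plant, the schedule and the initial data. The constant $C'$ is of the same kind, except that it may depend on $C_2$. Since $\pi_k\le Re^{-Es_k/2}$, we can take $E$ so large that $e^{C_2s_k}\pi_k<1$ for all $k\ge0$. We prove by induction on $k$ that
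\begin{align}
&|x_j|+\|o_j\|\le e^{C_1s_j}\pi_j &&\text{for }0\le j\le k,\label{eq:i1}\\
&x_j=r_jb_j'\ \text{ with }\ r_j\ge\pi_j,\ \ |b'_j-b_j|\le c_0&&\text{for }1\le j\le k,\label{eq:i2}\\
&|z|\le e^{C_2s_j}\pi_j\ \text{ on }[t_j,t_{j+1})&&\text{for }0\le j<k.\label{eq:i3}
\end{align}

\noindent\underline{\textbf{(b) The neural operator phase}}
Suppose $N>\sqrt\epsilon$, and compare the true trajectory with that of Lemma~\ref{lem:steer}. By \eqref{eq:class}, \eqref{eq:no} and Gronwall's inequality, they differ by at most $C\epsilon$ on $[0,H+D]$. For small $\epsilon$ this keeps $|z|<\bar R$, which justifies the comparison. If $N\le\sqrt\epsilon$, then \eqref{eq:nominal} gives $|z|\le CN$ on that interval and $|X(H+D)|\le C(\epsilon N+N^2)$. In both situations,
\[
|z|\le CN\ \text{ on }[0,H+D),\qquad |X(H+D)|\le C\sqrt\epsilon\,N .
\]
The input $u$ vanishes on $[H+D,t_0+D)$, so $o_0=0$. On $[H+D,t_0]$ we have
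\begin{equation}\label{eq:coast}
|X(t)|\le \sqrt\epsilon\,e^{Cs_0}N\le Ne^{-Es_0}\le\pi_0,
\end{equation}
provided $\epsilon\le e^{-2(C+E)s_0}$. This starts the induction. We also require
\begin{equation}\label{eq:eps}
\epsilon\le e^{-2(n+1)DE/\delta},\qquad |(\mu_jI-A)^{-1}Bw_j-b_j|\le c_0/3\quad\text{for all }j .
\end{equation}
Once $E$ is fixed, all these conditions follow from one bound of the form stated in the theorem.

\medskip\noindent\underline{\textbf{(c) Size and accuracy of the pulse}}
Assume \eqref{eq:i1}--\eqref{eq:i3} at stage $k$. We claim that
\begin{equation}\label{eq:pulse}
\|p_k\|\le e^{Cs_k+C_2s_{k-1}}\pi_k,\qquad |x_k+\Gamma(o_k+p_k)|\le e^{C's_k}\eta_k\pi_k .
\end{equation}
For $k\le n$ this follows from \eqref{eq:nominal}, because $\epsilon\le e^{-Es_0}\le\eta_k$.

Let $k>n$. By \eqref{eq:i2}, the vectors $x_{k-n},\dots,x_{k-1}$ form a basis. Together with \eqref{eq:i1}, this gives
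\[
|c_j|\le e^{Cs_k}\pi_k/\pi_j .
\]
We have $d_j\le s_k$ and $\pi_k/\pi_j\le e^{-E(s_{k-1}-s_{k-2})}\le e^{-E\delta s_k/4}$. So for large $E$,
\[
\sum_j|c_j|e^{Ld_j}\le e^{-E\delta s_k/8}.
\]
Thus $W$ and $\bar W$ have norm at most $1$, and $\|\bar W^J\|\le e^{-Es_k}\le\eta_k$.

By \eqref{eq:i3}, $|z|\le e^{C_2s_{k-1}}\pi_j$ on $[t_j,t_k)$. Hence $\|v_j\|\le e^{C_2s_{k-1}}\pi_j$ and $|\Delta_j|\le e^{C's_k}\pi_j^2$. Since $\pi_j\le\pi_{k-n}=N\eta_k$, Lemma~\ref{lem:replay} yields
\begin{equation}\label{eq:vstar}
\|v_k^*\|\le e^{Cs_k+C_2s_{k-1}}\pi_k,\qquad |x_k+\Gamma v^*_k|\le e^{C's_k}\eta_k\pi_k .
\end{equation}
The signal $v_k^*-o_k$ is supported in $[0,Js_k)$. Apply Lemma~\ref{lem:compress} with $l=\lceil Js_k/D\rceil$, so that $a_k+l\le Cs_k$. Since $a_k\ge\delta s_k/(2(n+1)D)$, condition \eqref{eq:eps} gives $\epsilon^{a_k}\le e^{-Es_k}\le\eta_k$. This proves \eqref{eq:pulse}.

\medskip\noindent\underline{\textbf{(d) The next measurement}}
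The interval $[t_k,t_{k+1})$ has length at most $s_k$, and the probe is bounded by $e^{(L+2)s_k}\pi_{k+1}$. As long as $|z|\le1$, Gronwall's inequality gives
\[
|z|\le e^{Cs_k+C_2s_{k-1}}\pi_k\qquad\text{on }[t_k,t_{k+1}).
\]
Here $C$ does not depend on $C_2$, and $s_{k-1}\le s_k/(1+\delta)$. Choose $C_2=C(1+\delta)/\delta$. The right side is then at most $e^{C_2s_k}\pi_k<1$. So the estimate holds on the whole interval, which proves \eqref{eq:i3} for $j=k$.

Write $\vartheta=t_{k+1}-t_k-D$, $\mu=\mu_{k+1}$ and $w=w_{k+1}$. By variation of constants,
\begin{align}
x_{k+1}={}&\pi_{k+1}(\mu I-A)^{-1}\big(e^{\mu\vartheta}I-e^{A\vartheta}\big)Bw\nonumber\\
&+e^{A(t_{k+1}-t_k)}\big(x_k+\Gamma(o_k+p_k)\big)+\int_{t_k}^{t_{k+1}}e^{A(t_{k+1}-t)}\varrho(z(t))\,dt .\label{eq:next}
\end{align}
By \eqref{eq:pulse}, \eqref{eq:i3}, $\pi_k\le R\eta_k$ and \eqref{eq:key}, the second line has norm at most
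\[
e^{C's_k}\eta_k\pi_k\le e^{(C'-\gamma E)s_k}\pi_{k+1}\le \tfrac13c_0\pi_{k+1}
\]
for large $E$. Put $r_{k+1}=\pi_{k+1}e^{\mu\vartheta}$. Since $\|(\mu I-A)^{-1}\|\le1$ and $\vartheta\ge\delta s_*-D$, the term containing $e^{A\vartheta}$ has norm at most $Le^{-\vartheta}r_{k+1}\le c_0r_{k+1}/3$. With \eqref{eq:eps}, this proves \eqref{eq:i2} for $j=k+1$.

The signal $o_{k+1}$ consists of the probe alone. Therefore
\[
|x_{k+1}|+\|o_{k+1}\|\le(2+\max_j|b_j|)\,e^{(L+2)s_k}\pi_{k+1}\le e^{C_1s_{k+1}}\pi_{k+1},
\]
which completes the induction.

\medskip\noindent\underline{\textbf{(e) Conclusion}}
Take $E\ge2C_2+4\omega$. For $t\in[t_k,t_{k+1})$ we have $t\le2s_k$, so \eqref{eq:i3} gives
\[
|z(t)|\le Ne^{-(E/2-C_2)s_k}\le Ne^{-\omega t}.
\]
Together with part (b), this gives $|z(t)|\le CNe^{-\omega t}$ for all $t\ge0$, with $C$ independent of $h$. Estimate \eqref{eq:goal} follows.

In Case 2, use $\eta_k=e^{-Es_{k-1}}$ and $\gamma=2/Q-1>0$, so that \eqref{eq:key} still holds. Now $\Gamma=\Gamma_0$, so $x_k+\Gamma(o_k+p_k)=0$ and \eqref{eq:pulse} is immediate. The other steps are unchanged.
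\end{proof}

\subsection{Proof of Corollary \ref{cor:noise}}\label{app:noise}
\begin{proof}
Always start with $\hat{\mathcal M}$, replace $N$ by $R$ in $\pi_k$, and let $x_k$ denote the measured value. Let $K$ be the first index above $n$ with $s_K\ge\bar h$. By \eqref{eq:clock}, $s_K\le C(1+\bar h)$. So for a large enough constant in the corollary, $\nu\le\pi_K^2$ and $\nu$ satisfies the smallness conditions imposed on $\epsilon$.

The first phase ends with an error of at most $C(\epsilon+\nu)$, which starts the induction as before. Up to stage $K$, the noise adds at most $e^{Cs_k}\pi_k^2$ to \eqref{eq:voc} and \eqref{eq:next}. This is within the bounds already used for the nonlinear terms. Hence \eqref{eq:i1}--\eqref{eq:i3} and \eqref{eq:vstar} hold at stage $K$.

For $K-n\le j<K$, put $y_j=v_j+S_{d_j}v^*_K$. By \eqref{eq:voc}, with the noise included in $\Delta_j$,
\[
x_j+\Gamma y_j=e^{-Ad_j}(x_K+\Gamma v_K^*)-\Delta_j .
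\]
So $\|y_j\|\le e^{C's_K}\pi_j$ and $|x_j+\Gamma y_j|\le e^{C's_K}\eta_K\pi_j$. Extend $x_j\mapsto y_j$ linearly. By \eqref{eq:i2}, this gives signals $y(x)$ supported in $[0,(J+1)s_K)$ with
\[
\|y(x)\|\le e^{C's_K}|x|,\qquad |x+\Gamma y(x)|\le e^{C's_K}\eta_K|x| .
\]
For $k\ge K$, freeze $s_k=s_K$, omit the probe, and use $p_k=\mathcal C_{a_K}(y(x_k)-o_k)$. Then $t_{k+1}-t_k\le2s_K$ and $o_{k+1}=0$.

Put $m_k=|X(t_k)|+\|o_k\|+\nu$. As in part (d), as long as $e^{C's_K}m_k<1$,
\[
|z|\le e^{C's_K}m_k\ \text{ on }[t_k,t_{k+1}),\qquad m_{k+1}\le e^{C's_K}\big((\eta_K+m_k)m_k+\nu\big).
\]
We have $\eta_K\le e^{-2^{-n-1}Es_K}$, $m_K\le e^{(C-E/2)s_K}$ and $\nu\le R^2e^{-Es_K}$. For large $E$, independent of $\bar h$, induction gives $m_k\le e^{-Es_K/4}$ and $m_{k+1}\le m_k/2+e^{C's_K}\nu$. Both claims follow.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:low} and \ref{thm:all}}\label{app:low}
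Write $h_k=T_{k+1}-T_k$ and $\|\phi\|_*=\sup|\partial\phi|+\sup|\partial^2\phi|$. Let $\phi\in C^2(\R^n;\R^n)$ satisfy $\phi(0)=0$ and $\|\phi\|_*\le\eta\le1/2$. Then $\Phi=\mathrm{id}+\phi$ is a global diffeomorphism, and both $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz. Define
\[
f_\phi(x,u)=\partial\Phi(x)^{-1}f_0(\Phi(x),u).
\]
A curve $X$ solves the plant $f_\phi$ exactly when $\Phi(X)$ solves the model. Moreover,
\[
f_\phi-f_0=(\partial\Phi^{-1}(\Phi(x))-I)\,f_0(\Phi(x),u)+\Big(\int_0^1\partial_xf_0(x+s\phi(x),u)\,ds\Big)\phi(x).
\]
On $|z|\le\bar R$, each term is a $C^1$ matrix times a $C^2$ vector that vanishes at the origin. In each term one factor has norm $O(\eta)$ and the other has norm $O(1)$. So the left sides in \eqref{eq:class} are at most $C\eta|z|$ and $C\eta|z|^2$. Fix $\eta=c\epsilon$ with $c$ so small that $f_\phi\in\F_\epsilon$.

We construct $\phi$ one measurement at a time. Here $x_j$ denotes the value reported at $T_j$, and the \emph{nodes} at stage $k$ are $0,x_0,\dots,x_k$. The values $x_0,\dots,x_k$ determine $u$ on $[0,T_{k+1}]$.

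\begin{lemma}\label{lem:bump}
Let $0<\ell\le r\le1$. Suppose all nodes in the open ball $B(x,r)$ lie in an affine hyperplane at distance at least $\ell$ from $x$. Then some smooth function $\psi$ vanishes at all nodes and satisfies $\psi(x)=1$ and $\|\psi\|_*\le C/(\ell r)$.
\end{lemma}
\begin{proof}
The affine function that equals $1$ at $x$ and $0$ on the hyperplane has slope at most $1/\ell$. Its modulus on the ball is at most $2r/\ell$. Multiply it by a standard cutoff supported in the ball.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $d\ge0$ be an integer and $\lambda>0$. Let $\alpha_j=\alpha_0\ge0$ for $j\le0$, and suppose that for $k\ge1$,
\[
\alpha_k=\max\{\alpha_{k-1},\beta_k\},\qquad \beta_{k+1}\le\alpha_k+\alpha_{k-d}+C(k+1)-\lambda h_k .
\]
Then $\alpha_k\le C'\rho_d^k$, where $C'$ depends only on $C$, $d$ and an upper bound for $\alpha_1$. If $T_{k+1}\ge\rho_dT_k$ for all $k$, then $\beta_k\to-\infty$ and $(\alpha_k)$ is bounded.
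\end{lemma}
\begin{proof}
Write $\rho=\rho_d$ and $\Lambda_k=\max_{-d\le j\le k}\alpha_j\rho^{-j}$. Since $\rho^{-1}+\rho^{-d-1}=1$, we have $\Lambda_{k+1}\le\Lambda_k+C(k+1)\rho^{-k-1}$. This proves the first claim.

Let $\Lambda=\limsup\alpha_k\rho^{-k}$. Under the second hypothesis $h_k\ge c\rho^k$, so $\limsup\beta_k\rho^{-k}\le\Lambda-c'$ for some $c'>0$. Since $\alpha_k$ is a running maximum, $\Lambda\le\max\{0,\Lambda-c'\}$. Hence $\Lambda=0$ and $\beta_k\to-\infty$.
\end{proof}

In both proofs we find numbers $\mathsf d_k>0$ such that $x_k$ is at distance at least $\mathsf d_k$ from all earlier nodes. Put $\sigma_j=\min\{1,|x_0|\}$ for $j\le0$, and $\sigma_k=\min\{\sigma_{k-1},\mathsf d_k\}$ for $k\ge1$. The nodes at stage $k$ are then $\sigma_k$-separated. Set $\alpha_k=-\ln\sigma_k$ and $\beta_k=-\ln\mathsf d_k$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $m_j=e^{\lambda T_j}$, so that $e^{A_0T_j}=m_jI$. Let $y_j=\int_0^{T_j}e^{A_0(T_j-t)}B_0u(t)\,dt$. At stage $k$ we have a smooth map $\Phi_k=\mathrm{id}+\phi_k$ and a smooth scalar function $g_k$. Both vanish at $0$, and for $j\le k$,
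\begin{equation}\label{eq:inv}
\Phi_k(x_j)=m_j\Phi_k(x_0)+y_j,\qquad g_k(x_j)=m_j,\qquad \|\phi_k\|_*\le\eta(1-2^{-k}),\qquad \|g_k\|_*\le I_k .
\end{equation}
Start with $\phi_0=0$, a compactly supported $g_0$ with $g_0(0)=0$ and $g_0(x_0)=1$, and $I_0=\|g_0\|_*$.

\medskip\noindent\underline{\textbf{(a) A ball of possible measurements}}
For any vector $\xi$, the map $\Phi_k+g_k\xi$ still satisfies the first identity in \eqref{eq:inv} for $j\le k$. Define $\bar x$ by $\Phi_k(\bar x)=m_{k+1}\Phi_k(x_0)+y_{k+1}$, and put $G=m_{k+1}-g_k$. The identity also holds for $j=k+1$, with $x_{k+1}=x$, exactly when
\begin{equation}\label{eq:move}
\Phi_k(x)-\Phi_k(\bar x)=G(x)\,\xi .
\end{equation}
Let $\ell=2^{-k-1}\eta|G(\bar x)|/(4I_k)$. If $|x-\bar x|\le\ell$, then $|G(x)-G(\bar x)|\le|G(\bar x)|/4$. So \eqref{eq:move} has a solution with $I_k|\xi|\le2^{-k-1}\eta$. We may therefore take any such $x$ as $x_{k+1}$, with $\phi_{k+1}=\phi_k+g_k\xi$.

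\medskip\noindent\underline{\textbf{(b) Choice of the measurement}}
If $G(\bar x)=0$, take $x=\bar x$, $\xi=0$ and $g_{k+1}=g_k$. Otherwise put $\sigma=\sigma_{k+1-n}$. We find a point $x$ in the ball and a function $\psi$ vanishing at the nodes such that
\begin{equation}\label{eq:choice}
\operatorname{dist}(x,\text{nodes})\ge\frac{\ell}{k+2},\qquad \psi(x)=1,\qquad \|\psi\|_*\le\frac{C(k+2)^2}{\ell\sigma}.
\end{equation}

Suppose $\ell\le\sigma/4$. After removing at most $n-1$ of the latest nodes, the remaining nodes are $\sigma$-separated. So $B(\bar x,\sigma/2)$ contains at most $n$ nodes, and these lie in an affine hyperplane. Move from $\bar x$ a distance $\ell$ along the normal, away from the hyperplane, to obtain $x$. Lemma~\ref{lem:bump} with $r=\sigma/4$ gives \eqref{eq:choice}.

Suppose $\ell>\sigma/4$. Take $k+3$ equally spaced points on a diameter of the closed ball, including its ends. There are only $k+2$ nodes, so one of these points is at distance at least $\ell/(k+2)$ from all of them. A cutoff of that radius gives \eqref{eq:choice}.

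Set $g_{k+1}=g_k+G(x)\psi$. Since $|G(x)|/\ell\le5\cdot2^{k+1}I_k/\eta$, the conditions \eqref{eq:inv} hold at stage $k+1$ with
\[
I_{k+1}=K^{k+1}I_k/\sigma_{k+1-n},
\]
for a large constant $K$ independent of $k$, the schedule and the controller.

\medskip\noindent\underline{\textbf{(c) Separation}}
Let $c_1=1-e^{-\lambda\tau}$. At every node of stage $k$ we have $G\ge c_1m_{k+1}$. If $|G(\bar x)|<c_1m_{k+1}/2$, then $|G(x)|\le5c_1m_{k+1}/8$. As $G$ is $I_k$-Lipschitz, $x$ is then at distance at least $3c_1m_{k+1}/(8I_k)$ from the nodes. Otherwise we use \eqref{eq:choice}. In both situations,
\begin{equation}\label{eq:sep}
\operatorname{dist}(x_{k+1},\text{nodes})\ge\frac{c_1\eta\,2^{-k-4}}{k+2}\cdot\frac{m_{k+1}}{I_k}.
\end{equation}
For $k=0$ this is the stated bound on $|X(T_1)|$, since the origin is a node. After enlarging $K$, we may take $\mathsf d_{k+1}=K^{-k-1}m_{k+1}/I_k$.

\medskip\noindent\underline{\textbf{(d) The limit plant}}
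The maps $\phi_k$ converge in $C^2$ on compact sets to some $\phi$ with $\|\phi\|_*\le\eta$. The first identity in \eqref{eq:inv} passes to the limit. By induction on $j$, the closed loop with plant $f_\phi$ has $X(T_j)=x_j$ for all $j$.

The definitions give $\beta_{k+1}=\beta_k+\alpha_{k-n}+(k+1)\ln K-\lambda h_k$ for $k\ge1$. So Lemma~\ref{lem:seq} applies with $d=n$. Finally,
\[
\ln|x_k|\ge\ln\mathsf d_k=\lambda T_k-\ln I_0-\tfrac12k(k+1)\ln K-\sum_{j=1}^{k-1}\alpha_{j-n}.
\]
The last sum is $O(\rho_n^k)$ for every schedule. It is $O(k)$ if $T_{k+1}\ge\rho_nT_k$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\mbox{}

\noindent\underline{\textbf{(a) An expanding cone}}
Let $4\lambda$ be the smallest positive real part of an eigenvalue of $A_0$. Let $P$ be the spectral projection onto the unstable subspace. Choose an inner product in which $P$ is orthogonal, $\langle y,A_0y\rangle\ge3\lambda|y|^2$ on the range of $P$, and $\langle y,A_0y\rangle\le\lambda|y|^2$ on its kernel. Using this norm changes only constants.

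Choose $r_*\le1/2$ so that $\|\partial_xf_0-A_0\|\le\lambda/4$ when $|x|\le2r_*$ and $|u|\le r_*$. Let $y$ be the difference of two model solutions that have the same input and stay in this region. While $|y-Py|\le|Py|$, we have $\frac d{dt}|Py|\ge\frac52\lambda|Py|$. On the boundary of this cone, $\frac d{dt}|y-Py|\le\frac32\lambda|Py|$. So the cone is invariant. If $y(0)$ lies in the range of $P$, then
\begin{equation}\label{eq:cone}
|y(s)|\le2|Py(s)|\le2e^{-\lambda(t-s)}|Py(t)|\qquad\text{for }s\le t .
\end{equation}

\noindent\underline{\textbf{(b) One step of the construction}}
Suppose that the controller keeps $|z|\le r_*$ for every plant of the kind considered. Start with $\phi_0=0$. Let $f_{\phi_k}$ produce the measurements $x_0,\dots,x_k$, with $\|\phi_k\|_*\le\eta(1-2^{-k})$. Let $I_k$ be such that any vectors of norm at most $1$, prescribed at $x_0,\dots,x_k$, have an interpolant that vanishes at $0$ and has $\|\cdot\|_*\le I_k$. The interpolants are specified in part (c).

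Fix a unit vector $v$ in the range of $P$. Let $\xi_\theta$ be the model solution on $[0,T_{k+1}]$ that starts at $\Phi_k(x_0)+\theta v$ and uses the input already determined. Let $\bar\theta$ be the least $\theta>0$ with
\[
\max_{j\le k}|\xi_\theta(T_j)-\xi_0(T_j)|=2^{-k-1}\eta/I_k .
\]
It exists because the left side is continuous in $\theta$, vanishes at $0$, and is at least $\theta$. For each $\theta\in[0,\bar\theta]$, interpolation gives $\phi^\theta$ with
\[
\|\phi^\theta-\phi_k\|_*\le2^{-k-1}\eta,\qquad \Phi^\theta(x_j)=\xi_\theta(T_j)\quad\text{for }j\le k .
\]
The plant $f_{\phi^\theta}$ produces the same $x_0,\dots,x_k$, and so receives the same input. By our supposition, $|\xi_\theta|\le2r_*$ on $[0,T_{k+1}]$. Hence \eqref{eq:cone} applies to any two of these solutions. In particular,
\[
|P\xi_{\bar\theta}(T_{k+1})-P\xi_0(T_{k+1})|\ge\ell:=2^{-k-2}\eta\,e^{\lambda h_k}/I_k .
\]
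By continuity, there are $k+3$ values of $\theta$ whose points $P\xi_\theta(T_{k+1})$ are pairwise at least $\ell/(k+2)$ apart. Let $c_1=1-e^{-\lambda\inf_ih_i}>0$. By \eqref{eq:cone}, for each fixed $j\le k$ the corresponding vectors $P(\xi_\theta(T_{k+1})-\xi_\theta(T_j))$ are pairwise at least $c_1\ell/(k+2)$ apart.

So for each of the $k+2$ nodes $x$, at most one of these values of $\theta$ has $|\xi_\theta(T_{k+1})-\Phi^\theta(x)|<c_1\ell/(2k+4)$. Choose a remaining value and set $\phi_{k+1}=\phi^\theta$. Since $\Phi^\theta$ is $2$-Lipschitz, we may take
\begin{equation}\label{eq:dk}
\mathsf d_{k+1}=K^{-k-1}e^{\lambda h_k}/I_k
\end{equation}
for a constant $K$. As $\mathsf d_k\le|x_k|\le r_*$, we reach a contradiction once we show that $\mathsf d_k\to\infty$.

\medskip\noindent\underline{\textbf{(c) The three classes of interpolants}}
For statement (a), interpolate at the nodes of stage $k-1$ by disjoint cutoffs of radius $\sigma_{k-1}/2$. Correct the value at $x_k$ by Lemma~\ref{lem:bump}, with $r=\sigma_{k-1}/2$ and $\ell=\sigma_k/2$. The lemma applies because $B(x_k,r)$ contains at most one earlier node. This gives $I_k=C/(\sigma_k\sigma_{k-1})$. By \eqref{eq:dk}, Lemma~\ref{lem:seq} applies with $d=1$, so $\mathsf d_k\to\infty$.

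For statement (b), use disjoint cutoffs of radius $\sigma_k/2$ around $x_0,\dots,x_k$. They vanish near the origin, so all the plants lie in $\F^0_\epsilon$. Now $I_k=C/\sigma_k^2$, and Lemma~\ref{lem:seq} applies with $d=0$.

For statement (c), use for each node $y$ the entire function
\[
\psi_y(x)=e^{-\langle x-y,x-y\rangle}\prod_{y'\ne y}\frac{\langle x-y',y-y'\rangle}{|y-y'|^2},
\]
where the product runs over the other nodes and the inner product is extended bilinearly. Let $V_k=\min_y\prod_{y'\ne y}|y-y'|$. Distances between nodes are at most $1$, so $\sum_y|\psi_y|\le C^{(k+1)^2}/V_k$ on the strip. By Cauchy's estimates, $I_k=C^{(k+1)^2}/V_k$ bounds both $\|\cdot\|_*$ and the supremum on the strip. In particular, all the maps $\phi^\theta$ are bounded by $\eta\le\epsilon$ there.

Let $y$ be the node nearest to $x_{k+1}$. Every other node $y'$ satisfies $|x_{k+1}-y'|\ge|y-y'|/2$. Hence $V_{k+1}\ge2^{-k-1}\mathsf d_{k+1}V_k$. With \eqref{eq:dk}, this gives
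\[
-\ln V_{k+1}\le-2\ln V_k+C(k+1)^2,\qquad\text{so}\qquad -\ln V_k=O(2^k).
\]
Therefore $\ln\mathsf d_{k+1}\ge\lambda h_k-O(2^k)$, which tends to infinity when $q>2$.
\end{proof}

\end{document}
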